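\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pinf}{\mathbb{P}_\infty}
\newcommand{\Pfa}{\mathbb{P}_{\mathrm{fa}}}
\newcommand{\Pmd}{\mathbb{P}_{\mathrm{md}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tf}{T_{\mathrm{F}}}
\newcommand{\ma}{m_\alpha}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An Elementary Proof of the Performance Bounds for Finite Moving Average Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integrity monitor for satellite navigation has to flag a fault before a deadline while seldom raising a false alarm. Egea-Roca, Seco-Granados, L\'opez-Salcedo and Poor bounded both error probabilities for the finite moving average stopping time. In their model the observations are independent, with one density in nominal conditions and another during a change that lasts as long as the window. Their proof of the false alarm bound locates the worst time interval and then invokes a product inequality from the theory of associated random variables. This paper gives a short, self-contained proof of both bounds under the same assumptions. The worst interval does not have to be located. The product inequality is obtained by the classical device of giving each window its own copy of each shared sample. This reduces it to the fact that the minimum of finitely many numbers in $[0,1]$ is at least their product.
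\end{abstract}

\section{Introduction}

A Global Navigation Satellite System (GNSS) receiver used in a safety-critical task must warn its user when multipath or interference corrupts the signal. The warning is useful only if it arrives within a prescribed number $m$ of samples. The designer therefore needs guaranteed bounds on two probabilities: that of a false alarm during a given period, and that of missing the deadline.

This is a problem of \emph{transient} change detection (TCD). It differs from \emph{quickest} change detection, where the change persists and a detector is judged by its mean delay. A natural detector for TCD is the finite moving average (FMA) stopping time, which adds up the last $m$ log-likelihood ratios and compares the sum with a threshold.

For independent observations with fixed nominal and abnormal densities, Egea-Roca \emph{et al.} \cite[Theorem~1]{Egea} bounded both error probabilities of this detector in terms of the distribution of a single window sum; see also the journal version \cite{EgeaJ}. The difficulty lies in the false alarm bound, because overlapping windows are dependent. The bound says that it is conservative to treat them as independent.

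\subsection{Related Literature}

Lai \cite{Lai} bounded the run length of control charts based on Gaussian weighted sums, and B\"ohm and Hackl \cite{Bohm} removed the Gaussian assumption. Gu\'epi\'e, Fillatre and Nikiforov \cite{Guepie} analyzed windowed tests under the TCD criterion. Following their approach, the proof in \cite{Egea} first shows that a false alarm is most likely in the earliest interval of operation. It then applies the product inequality of Esary, Proschan and Walkup \cite[Theorem~5.1]{EPW}, which for independent variables is a form of Harris's inequality \cite{Harris}. Later, Sokolov, Spivak and Tartakovsky \cite[Lemma~2]{SST} showed that the same expression bounds a conditional false alarm probability, for an FMA rule with adjusted start-up thresholds. Mana, Gu\'epi\'e and Nikiforov \cite{Mana} gave a bound for arbitrary change profiles, where association may fail.

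The device used below, replacing a shared variable by independent copies, comes from other fields. The minimal cut bound of Esary and Proschan \cite{EP} compares a system with one whose shared components are made independent. Dodin \cite{Dodin} duplicates shared activities to bound the distribution of a project's completion time, which is also a maximum of overlapping sums. Comparisons made one coordinate at a time appear in percolation theory \cite{McDiarmid,BK}. Dubey, Sahi and Wang \cite{DSW} use them to prove and generalize Harris's inequality for Bernoulli variables.

\subsection{Contributions}

We give a simpler proof of \cite[Theorem~1]{Egea}, with no added assumption and no appeal to a correlation inequality. There are two simplifications. First, an inclusion of events treats all time intervals alike, so the worst one need not be found. Second, when all samples but one are fixed, the events that the windows stay below the threshold are \emph{nested}. Their joint probability is thus a minimum, and copying the free sample turns that minimum into a product.

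Neither the product inequality nor the copying device is new. The contribution is the direct proof of the FMA bounds that results. The argument for missed detection is that of \cite{Egea}, written so that it also covers change times $v\le m$.

Section~\ref{sec:back} fixes the model, and Section~\ref{sec:stat} states the bounds. Section~\ref{sec:comp} compares the proof with the earlier one, and Section~\ref{sec:concl} sums up. Complete proofs are in the appendices.

\section{Background on Transient Change Detection}
\label{sec:back}

\subsection{Statistical model and error probabilities}

Fix integers $m,\ma\ge1$ and probability densities $f_0,f_1$. For a change time $v\in\{1,2,\dots\}\cup\{\infty\}$, let $\Prob_v$ be the law under which the observations $x_1,x_2,\dots$ are independent and
\begin{equation}\label{eq:model}
x_n\sim
\begin{cases}
f_1 & \text{if } v\le n<v+m,\\
f_0 & \text{otherwise.}
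\end{cases}
\end{equation}
Thus no change occurs under $\Pinf$. The worst-case probabilities of false alarm and of missed detection of a stopping time $T$ are
\begin{align}
\Pfa(T,\ma)&\doteq\sup_{l\ge1}\Pinf(l\le T<l+\ma),\\
\Pmd(T,m)&\doteq\sup_{v\ge1}\Prob_v(T\ge v+m\mid T\ge v).
\end{align}
The second supremum runs over the finite $v$ for which the conditioning event has positive probability.

\subsection{Windowed solution: FMA stopping time}

Let $y_i\doteq\ln(f_1(x_i)/f_0(x_i))$. For $n\ge m$, define the window and its sum by
\begin{equation}
W_n\doteq\{n-m+1,\dots,n\},\qquad S_n\doteq\sum_{i\in W_n}y_i .
\end{equation}
The FMA stopping time with threshold $h\in\mathbb{R}$ is
\begin{equation}\label{eq:fma}
\Tf\doteq\inf\{n\ge m: S_n\ge h\},
\end{equation}
where $\inf\emptyset=\infty$.

The densities need not have the same support. Almost surely $y_i<\infty$ when $x_i\sim f_0$, and $y_i>-\infty$ when $x_i\sim f_1$. Only a window that straddles an end of the change can therefore contain both infinities. Its sum may then be given any fixed value without affecting the proofs.

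\section{Performance Bounds for the FMA Stopping Time}
\label{sec:stat}

The result to be proved is the following.

\begin{theorem}[Egea-Roca \emph{et al.} \cite{Egea}]\label{th:main}
Under the model \eqref{eq:model}, for all $m,\ma\ge1$ and $h\in\mathbb{R}$, the stopping time \eqref{eq:fma} satisfies
\begin{equation}\label{eq:fa}
\Pfa(\Tf,\ma)\le 1-\left[\Pinf(S_m<h)\right]^{\ma}
\end{equation}
and
\begin{equation}\label{eq:md}
\Pmd(\Tf,m)\le\Prob_1(S_m<h).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

An operator may prefer a false alarm guarantee that is conditional on the monitor still running. The same argument gives one, which is the counterpart for \eqref{eq:fma} of the bound in \cite[Lemma~2]{SST}. It is not needed for Theorem~\ref{th:main}.

\begin{corollary}\label{cor:cond}
In the setting of Theorem~\ref{th:main}, every $l\ge1$ with $\Pinf(\Tf\ge l)>0$ satisfies
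\begin{equation}\label{eq:cond}
\Pinf(\Tf<l+\ma\mid \Tf\ge l)\le 1-\left[\Pinf(S_m<h)\right]^{\ma}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cond}.
\end{IEEEproof}

\section{Comparison with the Proof by Association}
\label{sec:comp}

The proof of \eqref{eq:fa} in \cite{Egea}, together with the results of \cite{EPW} on which it rests, has the following steps.
\begin{enumerate}
\item The sequence $\Pinf(\Tf=k)$, $k\ge m$, is non-increasing. Hence so are its moving sums, and the worst interval starts at $l=m$.
\item Two non-decreasing functions of one random variable have non-negative covariance.
\item A decomposition of the covariance and an induction on the variables extend this to functions of several independent variables.
\item The window sums are non-decreasing functions of the samples, so a second induction, on the events, gives the product inequality.
\end{enumerate}

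In Appendix~\ref{app:main}, step~1 disappears. Steps~2--4 are replaced by a single pass through the samples, whose only inequality is \eqref{eq:key}. No covariance is computed, and all the windows containing a sample are treated at once.

One could instead shorten steps~2--4 by inserting a short proof of Harris's inequality. For instance, the proof in \cite{DSW}, written for Bernoulli variables, also copies one coordinate at a time. It still needs a one-variable covariance calculation and a further iteration to pass from two factors to many. The nesting of the threshold events removes both.

\section{Conclusions}
\label{sec:concl}

For the independent observations of \eqref{eq:model}, both FMA bounds follow from first principles. The false alarm bound holds because replacing a shared sample by independent copies cannot make it more likely that all windows stay below the threshold. The missed detection bound holds because the window that coincides with the change is independent of everything observed before it.

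\appendices

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

We prove \eqref{eq:fa} and then \eqref{eq:md}. Write $p\doteq\Pinf(S_m<h)$, with the convention $p^0=1$.

\subsection{Probability of false alarm}

\begin{lemma}\label{lem:prod}
For every finite set $J$ of integers $n\ge m$,
\begin{equation}\label{eq:prod}
\Pinf(S_n<h\text{ for all }n\in J)\ge p^{|J|}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Assume $J\neq\emptyset$ and work under $\Pinf$. For $n\in J$ and $i\in W_n$, let $z_{n,i}$ be copies of $y_1$, independent of each other and of the observations. At stage $k\ge0$, each window uses its own copies in place of the samples with index at most $k$:
\begin{align}
S_n^{(k)}&\doteq\sum_{i\in W_n,\ i\le k}z_{n,i}+\sum_{i\in W_n,\ i>k}y_i,\\
q_k&\doteq\Prob\big(S_n^{(k)}<h\text{ for all }n\in J\big).\label{eq:qk}
\end{align}
Then $q_0$ is the left side of \eqref{eq:prod}. At stage $K=\max J$ the sums share no variable and each is distributed as $S_m$, so $q_K=p^{|J|}$. It suffices to show that $q_{k-1}\ge q_k$ for $1\le k\le K$.

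Only the windows in $J_k\doteq\{n\in J:k\in W_n\}$ change between these two stages, so assume $J_k\ne\emptyset$. Condition on all $y_i$ and $z_{n,i}$ with $i\ne k$. This fixes the indicator $I$ that the sums indexed by $J\setminus J_k$ are all below $h$. For each $n\in J_k$, it also fixes the sum $r_n$ of the $m-1$ terms with index $i\neq k$, and
\begin{equation}
S_n^{(k-1)}=y_k+r_n,\qquad S_n^{(k)}=z_{n,k}+r_n .
\end{equation}
The events $\{y_k+r_n<h\}$ and $\{z_{n,k}+r_n<h\}$ have the same conditional probability, say $g_n\in[0,1]$. As $n$ ranges over $J_k$, the events of the first kind are nested, while those of the second kind are conditionally independent. Therefore
\begin{equation}\label{eq:key}
q_{k-1}=\E\Big[I\min_{n\in J_k}g_n\Big]\ \ge\ \E\Big[I\prod_{n\in J_k}g_n\Big]=q_k ,
\end{equation}
as required.
\end{IEEEproof}

Fix $l\ge1$ and take
\begin{equation}\label{eq:J}
J=\{n\ge m: l\le n<l+\ma\},
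\end{equation}
so that $|J|\le\ma$. If $l\le\Tf<l+\ma$, then $S_n\ge h$ for some $n\in J$, namely $n=\Tf$. By Lemma~\ref{lem:prod},
\begin{equation}
\Pinf(l\le\Tf<l+\ma)\le1-p^{|J|}\le1-p^{\ma}.
\end{equation}
Taking the supremum over $l$ proves \eqref{eq:fa}.

\subsection{Probability of missed detection}

Fix a finite $v\ge1$. Since $v+m-1\ge m$, the definition \eqref{eq:fma} gives
\begin{equation}
\{\Tf\ge v+m\}\subseteq\{\Tf\ge v\}\cap\{S_{v+m-1}<h\}.
\end{equation}
The event $\{\Tf\ge v\}$ depends only on $x_1,\dots,x_{v-1}$. The sum $S_{v+m-1}$ depends only on $x_v,\dots,x_{v+m-1}$, and its law under $\Prob_v$ is that of $S_m$ under $\Prob_1$. By independence,
\begin{equation}
\Prob_v(\Tf\ge v+m)\le\Prob_v(\Tf\ge v)\,\Prob_1(S_m<h).
\end{equation}
Dividing by $\Prob_v(\Tf\ge v)$ when it is positive, and taking the supremum over $v$, proves \eqref{eq:md}. This completes the proof of Theorem~\ref{th:main}.

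\section{Proof of Corollary \ref{cor:cond}}
\label{app:cond}

Take $J$ as in \eqref{eq:J}. If $J$ is empty, the left side of \eqref{eq:cond} is zero. Otherwise, repeat the proof of Lemma~\ref{lem:prod} after intersecting the event in \eqref{eq:qk} with
\begin{equation}
B\doteq\{\Tf\ge l\}=\bigcap_{m\le n<l}\{S_n<h\},
\end{equation}
which is always evaluated on the original samples. Now $q_0=\Pinf(\Tf\ge l+\ma)$ and $q_K=\Pinf(B)\,p^{|J|}$.

Given the variables with index $i\ne k$, the event $B$ is impossible, certain, or of the form $\{y_k+r<h\}$. It is thus one more member of the nested family at stage $k-1$, and one more member of the independent family at stage $k$. So \eqref{eq:key} holds with the conditional probability of $B$ included in both the minimum and the product. It follows that
\begin{equation}
\Pinf(\Tf\ge l+\ma)\ge\Pinf(B)\,p^{|J|}\ge\Pinf(B)\,p^{\ma},
\end{equation}
which is equivalent to \eqref{eq:cond}.

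\end{document}
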